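# A short proof of the error bound for the Fleming-Viot estimator of stationary probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mastropietro, Ayesta, Jonckheere and Majewski estimate the stationary probabilities of a finite Markov process from $M$ return cycles and $N$ Fleming-Viot particles. Their main theorem bounds the expected absolute error by $C(M^{-1/2}+N^{-1/2})$, and their proof invokes uniform-in-time propagation of chaos. We give a short, self-contained proof that needs no such result. Once a classical weight is attached to the particles, one generator computation shows that their error decays exponentially in time, so it can be integrated directly. The proof gives the bound in $L^2$. It also covers dependent cycles and reducible killed processes, two cases that the statement allows but the original argument does not reach.

## 1 Introduction

The long-run cost of a stochastic network can be dominated by states that a simulation seldom visits. In an $M/M/1$ queue with load $\rho<1$ and capacity $K$, for example, rejections occur only in a state of stationary probability of order $\rho^K$.

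The Fleming-Viot expectation estimator (FVEE) of Mastropietro, Ayesta, Jonckheere and Majewski [9] is designed for such states. One chooses a set $\mathcal A$ of common states, such as the short queue lengths. A single trajectory measures the time spent in $\mathcal A$, while $N$ particles explore $\mathcal A^c$, each being moved onto another particle whenever it enters $\mathcal A$. Theorem 2 of [9] states that the resulting estimator converges at the Monte-Carlo rate. That theorem is the subject of this paper.

**Related work** The only earlier proof we know is that of [9, Appendix B]. It controls the particles by the uniform-in-time propagation of chaos theorem of Cloez and Corujo [5], which builds on Rousset [11]. It then handles the random denominator with an exceptional event, a concentration inequality and a Lipschitz estimate. Journel and Rousset [8] give a simpler route to time-uniform particle bounds. Like [5], however, they need the conditioned process to converge to a unique quasi-stationary distribution.

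We start instead from Villemonais [12], who multiplies the empirical measure by $1-1/N$ at each resampling and obtains a martingale. Cérou, Delyon, Guyader and Rousset [3, 4] use that martingale to prove unbiasedness and fixed-time central limit theorems. Related unnormalised measures appear in Del Moral and Miclo [6]. The $N^{-1/2}$ bound of [12] does not decay in time, so it cannot be integrated over $[0,\infty)$, and truncating the integral costs a factor $\log N$. Our Lemma 3 is a finite-state version of this martingale argument that retains the decay.

The other ingredients are classical, and we prove them where they are used. They are the cycle formula for dependent cycles (see [2]), the martingale given by Poisson's equation [10, Chapter 17], and a ratio identity familiar from self-normalised importance sampling [1].

**Contributions** The main observation is that FVEE sees the particles only after multiplication by a survival probability. It therefore suffices to approximate the *unnormalised* law of the killed process, which solves a linear equation and decays exponentially. This removes quasi-stationary distributions, spectral theory and time-uniform propagation of chaos from the proof. A second observation, that the estimator lies in $[0,1]$, reduces the treatment of the denominator to one line. No result about particle systems and no lemma of [9] is assumed.

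Section 2 fixes the setting, and Section 3 states the theorem and its two lemmas. Section 4 examines the hypotheses on a small network. Appendix A contains the proofs, and Appendix B treats two variants of the estimator.

## 2 Problem description

The policy is fixed and omitted from the notation. Thus $X$ is an irreducible continuous-time Markov chain on a finite set $\mathcal S$, with rates $q(y,z)$, generator $L$ and stationary distribution $p$. Let $\bar q=\max_y\sum_{z\ne y}q(y,z)$, and let $\mathcal A$ be a nonempty proper subset of $\mathcal S$. Functions on $\mathcal A^c$ are extended by zero on $\mathcal A$. We write $\mu(f)=\sum_x\mu(x)f(x)$ and $\|Z\|_2=(\mathbb E Z^2)^{1/2}$.

The aim is to estimate $p(f)$ for $f:\mathcal A^c\to[0,1]$. The choice $f=\mathbf 1_{\{x\}}$ gives $p(x)$.

We use two basic facts about jump processes.

*Exit times.* There are $c\ge1$ and $\lambda>0$ such that the exit time $T$ from either $\mathcal A$ or $\mathcal A^c$ satisfies

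$$\mathbb P_y(T>t)\le ce^{-\lambda t}\qquad\text{for all } y \text{ and all } t\ge0. \tag{1}$$

Indeed, irreducibility and finiteness give $\delta\in(0,1)$ with $\mathbb P_y(T>1)\le\delta$ for all $y$. The Markov property then gives the bound $\delta^{\lfloor t\rfloor}$.

*Dynkin's formula* [7, Chapter 4]. Let $\zeta$ be a Markov chain on a countable set with rates $r$, bounded total jump rate and generator $\mathcal L$. Let $F(s,\zeta)$ be bounded, with a bounded continuous derivative in $s$. Then $F(s,\zeta_s)-\int_0^s(\partial_v+\mathcal L)F(v,\zeta_v)\,dv$ is a martingale. In particular, if $(\partial_s+\mathcal L)F=0$, then $Z_s=F(s,\zeta_s)$ has constant mean, and the formula applied to $F^2$ gives

$$\operatorname{Var}Z_t=\operatorname{Var}Z_0+\mathbb E\int_0^t\sum_{\zeta'}r(\zeta_s,\zeta')\big(F(s,\zeta')-F(s,\zeta_s)\big)^2\,ds. \tag{2}$$

## 3 Methodology

### 3.1 Definitions

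Let $\partial\mathcal A$ consist of the states of $\mathcal A$ reachable from $\mathcal A^c$ in one jump. Start $X$ in $\partial\mathcal A$, set $\tau_0=0$, and let $\tau_i$ be the time of the $i$-th jump from $\mathcal A^c$ to $\mathcal A$. The $i$-th *cycle* is the path on $[\tau_{i-1},\tau_i]$. It begins with a stay in $\mathcal A$, whose length we call $T_{E,i}$.

The entrance states $Y_i=X_{\tau_i}$ form a Markov chain on $\partial\mathcal A$, with transition matrix $P$. This chain is irreducible, because from any state $X$ can follow a path that ends with a jump from $\mathcal A^c$ to any prescribed state of $\partial\mathcal A$. Let $\alpha$ be its invariant distribution, and let $\nu$ be the law of $X_{T_{E,1}}$ under $\mathbb P_\alpha$. These are the stationary entrance distributions into $\mathcal A$ and $\mathcal A^c$.

**Remark 1.** *In [9] these laws are written $p^\pi_{\vec\partial\mathcal A}$ and $p^\pi_{\vec\partial\mathcal A^c}$, and they are used as laws that are preserved from cycle to cycle. The formula displayed for the former in [9, Section 3.1] is the law of the first entrance when $X_0\sim p$. This equals $\alpha$ when $\partial\mathcal A$ is a single state, but not in general. Section 4 shows that the theorem is false if that formula is taken literally, so we use the invariant law.*

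For $X$ started in $\mathcal A^c$, the *killing time* $T_{\mathcal K}$ is the hitting time of $\mathcal A$. Put

$$Q_tf(y)=\mathbb E_y\big[f(X_t)\mathbf 1_{T_{\mathcal K}>t}\big],\qquad \gamma_t(f)=\nu(Q_tf),\qquad G(t)=\gamma_t(1)=\mathbb P_\nu(T_{\mathcal K}>t).$$

### 3.2 FVEE: the estimator and its error

The estimator rests on the following cycle formula, which corresponds to [9, Proposition 1].

**Proposition 1.** *For $f:\mathcal A^c\to[0,1]$ we have $p(f)=a/d$, where*

$$a=\int_0^\infty\gamma_t(f)\,dt,\qquad d=\mathbb E_\alpha\tau_1=\mathbb E_\alpha T_{E,1}+\int_0^\infty G(t)\,dt .$$

*Proof.* Let $\mu(x)=\mathbb E_\alpha\int_0^{\tau_1}\mathbf 1_{X_t=x}\,dt$. By the strong Markov property at $T_{E,1}$, we have $\mu(f)=a$, and $\mu$ has total mass $d$, which is finite by (1). For every $g:\mathcal S\to\mathbb R$, Dynkin's formula stopped at the integrable time $\tau_1$ gives $\mu(Lg)=\mathbb E_\alpha g(Y_1)-\mathbb E_\alpha g(Y_0)=0$. Hence $\mu/d=p$. ∎

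The Fleming-Viot system consists of $N\ge2$ particles $\xi_t(1),\dots,\xi_t(N)$ in $\mathcal A^c$ that move as independent copies of $X$, with one exception. A particle that attempts to enter $\mathcal A$ is *resampled*: it takes the position of one of the other $N-1$ particles, chosen uniformly. Write $m_t(f)=\frac1N\sum_kf(\xi_t(k))$.

FVEE has three inputs:

1. $M$ consecutive cycles of $X$, started from $\alpha$.
2. A Fleming-Viot system whose initial positions are i.i.d. with law $\nu$.
3. I.i.d. times $T_{\mathcal K,1},\dots,T_{\mathcal K,N}$ with survival function $G$.

We assume nothing about the dependence between these inputs. The times in item 3 may come from a separate simulation, as in [9, Appendix A]. They may also be the particles' first resampling times, as in [9, Algorithm 2], since each particle follows its own independent copy of $X$ until then.

With $\hat G(t)=\frac1N\sum_k\mathbf 1_{T_{\mathcal K,k}>t}$, the estimator of [9, equations (17)–(19)] is

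$$\hat p(f)=\frac{\hat a}{\hat d},\qquad \hat a=\int_0^\infty\hat G(t)\,m_t(f)\,dt,\qquad \hat d=\frac1M\sum_{i=1}^MT_{E,i}+\int_0^\infty\hat G(t)\,dt. \tag{3}$$

The last integral equals $\frac1N\sum_kT_{\mathcal K,k}$.

**Consistency of FVEE** Theorem 2 of [9] is the case $f=\mathbf 1_{\{x\}}$ of the next statement.

**Theorem 2** (Error of the estimator). *There is a constant $C$, depending only on the rates and on $\mathcal A$, such that for all $M\ge1$, $N\ge2$ and $f:\mathcal A^c\to[0,1]$,*

$$\mathbb E\,|\hat p(f)-p(f)|\le\|\hat p(f)-p(f)\|_2\le C\Big(\frac1{\sqrt M}+\frac1{\sqrt N}\Big).$$

Appendix A derives it from two lemmas, one for each source of error. For the first, let $R_t$ count the resamplings up to time $t$, including those that leave the positions unchanged. Following [12], set

$$w_t=(1-1/N)^{R_t}.$$

This weight appears only in the analysis.

**Lemma 3** (Error of the weighted particles). *Let $B=(c+4\bar qc^3/\lambda)^{1/2}$. For all $t\ge0$ and $f:\mathcal A^c\to[0,1]$,*

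$$\|w_tm_t(f)-\gamma_t(f)\|_2\le\frac{Be^{-\lambda t/2}}{\sqrt N}.$$

*The same holds if $\nu$ is replaced by any probability distribution on $\mathcal A^c$.*

**Lemma 4** (Error of a cycle average). *Let $V_i$ be a fixed measurable function of the $i$-th cycle, with $\mathbb E_yV_1^2<\infty$ for every $y\in\partial\mathcal A$. There is a constant $C_V$ such that, for every starting law on $\partial\mathcal A$ and every $M\ge1$,*

$$\Big\|\frac1M\sum_{i=1}^MV_i-\mathbb E_\alpha V_1\Big\|_2\le\frac{C_V}{\sqrt M}.$$

The proof gives $8B/(\lambda d)$ as the coefficient of $N^{-1/2}$ in Theorem 2. It involves only the largest jump rate, the exit-time constants and the mean cycle length.

## 4 Application to a cyclic network

This example shows what irreducibility of $X$ does and does not provide. It is not used in the proof.

One customer circulates through four stations, $1\to2\to3\to4\to1$, with exponential service times of means $3,1,1,1$. Then $p=(\frac12,\frac16,\frac16,\frac16)$. Take $\mathcal A=\{1,3\}$, so that $\alpha$ is uniform on $\{1,3\}$ and $\nu$ is uniform on $\{2,4\}$. Theorem 2 applies to this chain.

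**Uniform-in-time propagation of chaos fails.** Conditionally on survival, the killed process has law $\nu$ at all times. The number $k$ of particles at station 2 moves up or down by one, each at rate $k(N-k)/(N-1)$, until it is absorbed at $0$ or $N$. Hence, for every $N$,

$$\lim_{t\to\infty}\mathbb E\,\big|m_t(\mathbf 1_{\{2\}})-\tfrac12\big|=\tfrac12 .$$

The time-uniform bound used in [9, equation (5)] is therefore false here. The result of [5] assumes that the motion *within* $\mathcal A^c$ is irreducible, which does not follow from irreducibility of $X$.

**The cycles are dependent.** Given $Y_0$, the first two cycle lengths are independent, with means 4 and 2 in some order. Under $\mathbb P_\alpha$ their covariance is $8-9=-1$. They are thus not i.i.d., as [9, Appendix B] takes them to be. Lemma 4 handles this dependence.

**The entrance law matters.** If $X_0\sim p$, the first entrance into $\mathcal A$ is at station 1 with probability $p(3)+p(4)=\frac13$. The literal formula discussed in Remark 1 would therefore start each particle at station 2 with probability $\frac13$. Bounds (4) and (5) below hold for any initial law of the particles. They show that the estimate of $p(2)=\frac16$ would then converge to $\frac{1/3}{2+1}=\frac19$.

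## 5 Conclusion

The error bound for FVEE follows from exponential exit-time tails and two elementary martingales. The long-time behaviour of the conditioned process plays no role. As in [9], the bound concerns absolute error, and it does not determine when FVEE outperforms plain Monte-Carlo. We have not re-examined the policy-gradient results of [9], which take this bound as an input.

## A Proof of the error bound

### A.1 Proof of Theorem 2

Insert the weight $w_t$ into the error of the integrand:

$$\hat G(t)m_t(f)-\gamma_t(f)=\big(\hat G(t)-G(t)\big)m_t(f)+\big(G(t)-w_t\big)m_t(f)+\big(w_tm_t(f)-\gamma_t(f)\big).$$

Each of the three differences on the right has $L^2$ norm at most $Be^{-\lambda t/2}/\sqrt N$. For the first, $N\hat G(t)$ is binomial, so $\operatorname{Var}\hat G(t)\le G(t)/N\le ce^{-\lambda t}/N$. The other two are Lemma 3 applied to $1$ and to $f$. Since $0\le m_t(f)\le1$, Minkowski's integral inequality gives

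$$\|\hat a-a\|_2\le\frac{6B}{\lambda\sqrt N}. \tag{4}$$

By (1), Lemma 4 applies to $V_i=T_{E,i}$, with a constant that we call $C_E$. Together with the same bound on $\hat G-G$, it gives

$$\|\hat d-d\|_2\le\frac{C_E}{\sqrt M}+\frac{2B}{\lambda\sqrt N}. \tag{5}$$

By (3), $0\le\hat p(f)\le1$, and by Proposition 1,

$$d\,\big(\hat p(f)-p(f)\big)=(\hat a-a)-\hat p(f)\,(\hat d-d). \tag{6}$$

Therefore

$$\|\hat p(f)-p(f)\|_2\le\frac1d\Big(\frac{C_E}{\sqrt M}+\frac{8B}{\lambda\sqrt N}\Big).\qquad∎$$

### A.2 Proof of Lemma 3

The pair $(\xi_t,R_t)$ is a Markov chain with total jump rate at most $N\bar q$. Call its generator $\mathcal L$. Fix $g:\mathcal A^c\to[0,b]$, and consider the change in $w\,m(g)=\frac wN\sum_kg(\xi(k))$ when particle $i$ attempts a jump from $y$ to $z$. Such an attempt has rate $q(y,z)$.

If $z\in\mathcal A^c$, the change is $\frac wN(g(z)-g(y))$. If $z\in\mathcal A$, let $j$ be the particle that is copied, and let $\bar g$ be the average of $g$ over the particles other than $i$. The old value is $\frac wN[(N-1)\bar g+g(y)]$, and the new value is

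$$\Big(1-\frac1N\Big)\frac wN\big[(N-1)\bar g+g(\xi(j))\big]=\frac wN\big[(N-1)\bar g+\varepsilon\big],\qquad \varepsilon=\Big(1-\frac1N\Big)\big(g(\xi(j))-\bar g\big).$$

As $g(z)=0$, the change is $\frac wN(g(z)-g(y)+\varepsilon)$. Here $|\varepsilon|\le b$, and $\varepsilon$ averages to zero over $j$. In other words, a weighted resampling has the same mean effect as deleting the particle. Summing over all attempts, we obtain

$$\mathcal L\,[w\,m(g)]=w\,m(Lg),\qquad\text{and each jump of }w\,m(g)\text{ has size at most }2bw/N. \tag{7}$$

Now fix $t$, and for $0\le s\le t$ put $g_s=Q_{t-s}f$ and $Z_s=w_sm_s(g_s)$. The backward equation reads $\partial_sg_s=-Lg_s$ on $\mathcal A^c$. By (7), $(\partial_s+\mathcal L)[w\,m(g_s)]=0$, so

$$\mathbb E\,w_tm_t(f)=\mathbb EZ_t=\mathbb EZ_0=\gamma_t(f).$$

This identity holds at every time and for every $f$. Taking $f=1$ at time $s$ and using $0\le w_s\le1$ gives

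$$\mathbb Ew_s^2\le\mathbb Ew_s=G(s)\le ce^{-\lambda s}. \tag{8}$$

By (1), we have $0\le g_s\le\min(1,ce^{-\lambda(t-s)})$. The initial positions are i.i.d., so $\operatorname{Var}Z_0\le\nu(g_0^2)/N\le ce^{-\lambda t}/N$. Substituting the rate bound $N\bar q$, the jump bound (7) and the estimate (8) into (2) yields

$$\operatorname{Var}Z_t\le\frac{ce^{-\lambda t}}N+\int_0^tN\bar q\,\Big(\frac{2ce^{-\lambda(t-s)}}N\Big)^2ce^{-\lambda s}\,ds\le\Big(c+\frac{4\bar qc^3}{\lambda}\Big)\frac{e^{-\lambda t}}N .$$

Since $Z_t=w_tm_t(f)$ has mean $\gamma_t(f)$, this is the claim. No special property of $\nu$ was used. ∎

### A.3 Proof of Lemma 4

Put $h(y)=\mathbb E_yV_1$. Since $P$ is irreducible, the kernel of $I-P$ consists of the constants. The range of $I-P$ is contained in $\{g:\alpha(g)=0\}$ and has the same dimension, so the two spaces coincide. Hence there is a function $u$ with $u-Pu=h-\alpha(h)$. Define

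$$D_i=V_i-\alpha(h)+u(Y_i)-u(Y_{i-1}).$$

Given the path up to $\tau_{i-1}$, the strong Markov property shows that $D_i$ has mean zero and second moment at most $\sigma^2=\max_y\mathbb E_yD_1^2<\infty$. The $D_i$ are therefore orthogonal in $L^2$, and

$$\Big\|\sum_{i=1}^M\big(V_i-\alpha(h)\big)\Big\|_2=\Big\|\sum_{i=1}^MD_i+u(Y_0)-u(Y_M)\Big\|_2\le\sigma\sqrt M+2\max|u| .$$

Divide by $M$ and take $C_V=\sigma+2\max|u|$. ∎

## B Two variants of the estimator

Theorem 2 concerns the estimator analysed in [9, Appendix B]. Two modifications are described elsewhere in [9], and the same rate holds for each of them and for their combination. In this appendix the cycles are simulated first, and inputs 2 and 3 then use fresh randomness. Write $\Delta=M^{-1/2}+N^{-1/2}$.

**Estimated entrance distribution** ([9, Appendix A]). Start the cycles from any law on $\partial\mathcal A$, which also allows for burn-in cycles. Generate inputs 2 and 3 from the empirical distribution $\hat\nu$ of the $M$ observed entrances into $\mathcal A^c$, in place of $\nu$.

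Let $U_f=\int_0^\infty Q_tf\,dt$, so that $0\le U_f\le c/\lambda$. Conditionally on the cycles, the argument of Section A.1 applies with $\hat\nu$ in place of $\nu$ and with the same constants. It gives

$$\|\hat a-\hat\nu(U_f)\|_2\le\frac{6B}{\lambda\sqrt N},\qquad\Big\|\int_0^\infty\hat G(t)\,dt-\hat\nu(U_1)\Big\|_2\le\frac{2B}{\lambda\sqrt N}.$$

Each $\hat\nu(y)$ is a cycle average, so Lemma 4 gives $\sum_y\|\hat\nu(y)-\nu(y)\|_2=O(M^{-1/2})$. Since $a=\nu(U_f)$ and $d=\mathbb E_\alpha T_{E,1}+\nu(U_1)$, both $\|\hat a-a\|_2$ and $\|\hat d-d\|_2$ are $O(\Delta)$. Identity (6) then gives $\|\hat p(f)-p(f)\|_2=O(\Delta)$. The idealised initialisation in Theorem 2 can thus be dropped.

**Denominator from complete cycles** ([9, Section 3.2]). Replace $\hat d$ by $\tilde d=\tau_M/M$, and set $\tilde p=\hat a/\tilde d$. Lemma 4 gives $\|\tilde d-d\|_2=O(M^{-1/2})$.

Construct $X$ by uniformisation at rate $\bar q$. Every cycle contains at least two jumps, so $\tau_M$ is at least the $2M$-th arrival time of a Poisson process of rate $\bar q$. For $M\ge2$ it follows that

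$$\mathbb E\,\tilde d^{-2}\le\frac{M^2\bar q^2}{(2M-1)(2M-2)}\le\bar q^2.$$

Applying Cauchy-Schwarz to $\tilde p-p(f)=\big[(\hat a-a)-p(f)(\tilde d-d)\big]/\tilde d$ gives

$$\mathbb E|\tilde p-p(f)|\le\bar q\,\big(\|\hat a-a\|_2+\|\tilde d-d\|_2\big)=O(\Delta).$$

For $M=1$, the same comparison gives $\mathbb E\,\tilde d^{-1}\le\bar q$, and the conditional mean of $\hat a$ given the cycle is at most $c/\lambda$. The expected error is then at most $1+\bar qc/\lambda$, which is $O(\Delta)$ because $\Delta\ge1$.
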